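# Minimum Concave Cost Flow Over a Grid Network with Arbitrarily Placed Sources and Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract** The uncapacitated minimum concave cost flow problem over an acyclic grid is NP-hard, but it is polynomially solvable for certain placements of sources and sinks, under which the inflow into a node takes few values over all extreme flows. We ask which placements have this property, and whether any others are tractable. A placement specifies the interior nodes that may be sources or sinks. Supplies on the boundary are unrestricted, and costs are given by a value oracle. We assign to each placement a width $w$, defined by disjoint directed paths. On a grid with $n$ nodes and any number of echelons, there are $n^{O(w+1)}$ inflow values and the problem is solvable in $n^{O(w+1)}$ time. Conversely, every placement of large width $w$ admits $2^{\Omega(w)}$ inflow values and forces any exact algorithm to make $2^{\Omega(w/\log w)}$ oracle queries. For classes of placements closed under deleting sources, sinks and empty interior rows and columns, it follows that bounded width, polynomially many inflow values and polynomial solvability are equivalent. No complexity assumption is needed.

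**Keywords** Min concave cost flow · Grid network · Lot-sizing · Oracle complexity

## 1 Introduction

A *grid network* $G=(V,A)$ has a node $v_{l,t}$ for each *echelon* $l\in\{0,\dots,L\}$ and *period* $t\in\{1,\dots,T\}$, where $L\ge1$ and $T\ge2$. Its arcs are the *forward* arcs $(v_{l,t},v_{l,t+1})$ and the *downward* arcs $(v_{l,t},v_{l+1,t})$. Let $n=|V|$. The minimum concave cost flow problem over $G$ (CFG) is

$$
\min\Big\{\sum_{a\in A}c_a(x_a)\ :\ \sum_{a\text{ leaves }v}x_a-\sum_{a\text{ enters }v}x_a=b(v)\ \ \forall v\in V,\quad x\ge0\Big\}. \tag{1}
$$

Each $c_a$ is a nonnegative concave function on $[0,\infty)$, given by a value oracle. Nodes with $b(v)>0$ are *sources*, nodes with $b(v)<0$ are *sinks*, and both are *terminals*. We assume that (1) is feasible, and we count each arithmetic operation or oracle query as one step.

Some optimal solution of (1) is an *extreme flow*, that is, a vertex of the feasible set. He, Ahmed and Nemhauser [7] solved several cases of CFG by showing that the inflow into a node takes only polynomially many values over all extreme flows. We ask how far this argument reaches. For which positions of the terminals does the inflow take few values, and can CFG be tractable when it takes many?

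Call $v_{l,t}$ *interior* if $0<l<L$ and $1<t<T$. A *placement* $\Pi$ consists of a grid and two disjoint sets $S$ and $D$ of interior nodes. An instance *fits* $\Pi$ if its interior sources lie in $S$ and its interior sinks lie in $D$. Supplies at boundary nodes are unrestricted. The *reverse* of $\Pi$ is obtained by reversing all arcs, rotating the grid by a half turn, and exchanging $S$ and $D$.

**Definition 1** A *segment* of a directed path is a maximal nonempty run of forward arcs or of downward arcs. A family of node-disjoint directed paths in $G$ is *anchored* if all its paths start in $S$, or if it consists of a single path. Its *score* is the number of segments that end in $D$. The *width* $w$ of $\Pi$ is the largest score of an anchored family in $\Pi$ or in its reverse.

We prove the following results.

1. If an instance fits a placement of width $w$, then the inflow into each node takes $n^{O(w+1)}$ values over all extreme flows, and CFG can be solved in $n^{O(w+1)}$ time. Here $L$ is part of the input.
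2. For every placement of sufficiently large width $w$, some instance that fits it has $2^{\Omega(w)}$ inflow values. Solving the instances that fit it exactly requires $2^{\Omega(w/\log w)}$ queries, even with randomization and unlimited computation.
3. Consider a class of placements closed under deleting terminals and empty interior echelons and periods. CFG is polynomially solvable on the class if and only if the number of inflow values is polynomial, and this holds if and only if the width is bounded.

Thus, for such classes, counting inflow values finds every polynomial case.

The width can be estimated by two simpler quantities. A *diagonal chain* is a sequence of nodes that increases strictly in both echelon and period. Let $\lambda$ be the largest size of a diagonal chain contained in $S$ or contained in $D$. Let $\kappa$ be the largest number of node-disjoint directed paths from $S$ to $D$. We will see that

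$$
\max\{\lambda,\kappa\}\le w\le 2\lambda\max\{\kappa,1\}. \tag{2}
$$

Three examples show what this gives.

*Returns and intermediate demands.* Suppose that a serial supply chain sells products at a fixed number of intermediate echelons and receives returned products at a fixed number of intermediate echelons. If every selling echelon is strictly upstream of every receiving echelon, then $\kappa=0$ and CFG is polynomially solvable, however long the chain is. Every other order of these echelons gives an NP-hard problem.

*A fixed number of echelons.* If $L$ is fixed, then $\lambda<L$, so the width is bounded exactly when $\kappa$ is. What matters is the number of disjoint routes from interior sources to interior sinks.

*Terminals in every echelon.* If all interior terminals lie on one antidiagonal, with arbitrary signs, then $w\le2$. This case is polynomial although every echelon may contain a terminal.

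We close the introduction with earlier work. Zangwill [11] treated one source and one echelon of sinks. The send-and-split method of Erickson et al. [5] is polynomial for planar networks whose terminals lie on a bounded number of faces, which in a grid means a bounded number of interior terminals. For fixed $L$, He et al. [7] treated one source echelon with two sink echelons, and one source with arbitrary sinks. The closest work is that of Ahmed et al. [1], who gave a $T^{O(L^2)}$ algorithm for one source echelon and arbitrary sinks. They also proved NP-hardness when $L$ varies, and when sources and sinks may each occupy two echelons. Zhao and Zhang [12] studied multi-echelon lot-sizing with intermediate demands, proving NP-hardness in general and polynomiality in the uncapacitated case when a fixed number of echelons have demand. All these polynomial cases have bounded width. In single-item lot-sizing, Mehiri et al. [10] gave a sufficient condition on the capacities for a polynomial state space. The hardness proofs in [1,12] choose their own placements. To our knowledge, neither a classification of placements nor a lower bound that applies to each given placement was known.

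Section 2 reduces CFG to listing certain sets of terminals. Sections 3 and 4 prove the upper and lower bounds, Section 5 classifies classes of placements, and Section 6 lists open problems.

## 2 The solution approach.

We identify $v_{l,t}$ with the point $(l,t)\in\mathbb Z^2$ and extend the forward and downward arcs to all of $\mathbb Z^2$. Echelons increase downward and periods increase to the right. A point $u$ has echelon $l(u)$, period $t(u)$ and *stage* $l(u)+t(u)$. Put $\eta=(-1,1)$, so that $u+\eta$ is the next point on the stage of $u$.

Paths are directed unless stated otherwise, and disjoint means node-disjoint. A path has one point on each of a set of consecutive stages. If $p(k)$ is its period on stage $k$, then $p(k+1)-p(k)\in\{0,1\}$. Hence two disjoint paths appear in the same order on all their common stages. A *turn* is a point that the path enters by a forward arc and leaves by a downward arc. Replacing a turn $u$ by $u-\eta$ gives another path.

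Reversing a placement and negating $b$ gives an equivalent instance of CFG. So does *transposing*, which exchanges echelons and periods. Neither operation changes the width.

**Proposition 1** *The inequalities (2) hold, and $w$ can be computed in $n^{O(w+1)}$ time.*

*Proof* Since $\lambda$ and $\kappa$ are invariant under reversal, it suffices to consider chains in $D$ and anchored families in $\Pi$. Given a diagonal chain $u_1,u_2,\dots$ in $D$, start at $(l(u_1),1)$, go forward to $u_1$, down to echelon $l(u_2)$, forward to $u_2$, and so on. Each $u_i$ ends a forward segment, so $\lambda\le w$. Disjoint paths from $S$ to $D$ form an anchored family, so $\kappa\le w$.

On one path, the last nodes of the forward segments form a diagonal chain, and so do those of the downward segments. Each path therefore scores at most $2\lambda$. At most $\max\{\kappa,1\}$ paths of an anchored family have positive score. This proves (2).

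The best single path is found by dynamic programming over arcs. To test whether paths starting in $S$ can score $r$, guess $r$ nodes of $D$ and the arc by which each is entered. At each guessed node, delete the other entering arc and the leaving arc that continues straight on. It remains to cover the guessed nodes by disjoint paths starting in $S$, which is a flow feasibility problem with lower bounds. We increase $r$ until the test fails. □

The support of an extreme flow contains no undirected cycle [2], so it extends to a spanning tree $\mathcal T$ of $G$. For any such tree and any arc $a$ of $\mathcal T$, we call the node sets of the two components of $\mathcal T-a$ *tree sides*. The flow on $a$ equals $b(X)=\sum_{v\in X}b(v)$, where $X$ is the side containing the tail of $a$. The following consequence of planarity is also used in [1,5].

**Observation 1** *The boundary nodes in a tree side are consecutive on the boundary cycle of $G$.*

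Indeed, otherwise two disjoint undirected paths would join alternating pairs of boundary nodes.

Let $W$ be the set of terminals. The next proposition restricts the recursion of Dreyfus and Wagner [4] and Erickson et al. [5] to a given family of subsets of $W$.

**Proposition 2** *Let $\mathcal F$ be a given family of subsets of $W$ that contains $X\cap W$ for every tree side $X$. Then the inflow into each node takes at most $(|\mathcal F|+1)^2$ values over all extreme flows, and CFG can be solved in time polynomial in $n$ and $|\mathcal F|$.*

*Proof* In an extreme flow, each arc carries $0$ or $b(U)$ for some $U\in\mathcal F$. A node has at most two entering arcs, which gives the first claim.

Subtract constants so that $c_a(0)=0$. Each $c_a$ is then subadditive. Add $W$ to $\mathcal F$. For adjacent nodes $u$ and $v$, let $c(u,v,y)$ be the cost of moving the net amount $y$ from $u$ to $v$ on the arc joining them, or $\infty$ if this needs negative flow. For $U\in\mathcal F$ put $C_0(v,U)=\infty$ and

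$$
C_d(v,U)=\min\sum_{i=1}^{r}\big[C_{d-1}(u_i,U_i)+c(u_i,v,b(U_i))\big].
$$

The minimum is over $0\le r\le4$, neighbors $u_i$ of $v$, and pairwise disjoint sets $U_i\in\mathcal F$ whose union is $U$ or $U\setminus\{v\}$.

By induction and subadditivity, a finite value $C_d(v,U)$ yields a nonnegative flow of at most that cost. Its supplies are those of $b$ on $U$, together with an additional supply $-b(U)$ at $v$. Since $b(W)=0$, the value $C_n(v_{0,1},W)$ yields a feasible solution of (1).

Conversely, root a spanning tree of an optimal extreme flow at $v_{0,1}$. At each node, choose its children as the $u_i$ and the terminals of their subtrees as the $U_i$. This shows that $C_n(v_{0,1},W)$ is at most the optimal cost. □

## 3 CFG with small width.

The main technical result of this section is the following.

**Theorem 1** *For an instance that fits a placement of width $w$, one can construct in $n^{O(w+1)}$ time a family of $n^{O(w+1)}$ subsets of $W$ that contains $X\cap W$ for every tree side $X$.*

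**Theorem 2** *For an instance that fits a placement of width $w$, the inflow into each node takes $n^{O(w+1)}$ values over all extreme flows, and CFG can be solved in $n^{O(w+1)}$ time. The implied constants are absolute.*

*Proof* Combine Theorem 1 and Proposition 2. □

The rest of the section proves Theorem 1. Shrinking $S$ or $D$ cannot increase the width, so we assume that $S$ and $D$ are exactly the sets of interior sources and interior sinks. Fix a tree side $X$, defined by an extreme flow, a spanning tree and an arc $a$. We will separate $D\cap X$ from $D\setminus X$ by a few paths, and then move these paths until they have a short description.

Given a coloring $\chi:\mathbb Z^2\to\{0,1\}$, call a point *exceptional* if neither of its two predecessors has its color.

**Proposition 3** *There is a coloring $\chi$ that vanishes outside the quadrant $l\ge0$, $t\ge1$, agrees with the indicator of $X$ on $D$, and has at most $w$ exceptional points in $S$ and at most three elsewhere.*

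*Proof* Let $\Gamma$ be the set of nodes of $G$ in echelon $0$ or period $1$. For each node with positive inflow, fix one entering arc with positive flow. From each node of $D$, walk backward along the fixed arcs. Stop at the first node that lies in $S\cup\Gamma$ or is the head of $a$.

Until the walk stops, its current node is interior, is not a source, and is a sink or has positive outflow. The node therefore has positive inflow, and the walk can continue. The walk uses only tree arcs other than $a$, so it stays inside $X$ or outside $X$.

Two walks that meet coincide from then on. Choosing one walk for each stopping node in $S$ thus gives disjoint paths from $S$ to $D$. Hence there are at most $\kappa\le w$ such stopping nodes.

Let $\chi$ be the indicator of $X$ on $\Gamma$ and on all walks, and let it be $0$ outside the quadrant. In order of stage, give each remaining point the color of its left neighbor. An exceptional point outside $\Gamma$ is then a stopping node in $S$ or the head of $a$.

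A node of $\Gamma$ with color $0$ has a predecessor outside the quadrant, so it is not exceptional. By Observation 1, $X\cap\Gamma$ consists of at most two runs of consecutive nodes. Each run has only one node without a predecessor in the run. So $\Gamma$ contains at most two exceptional points. □

**Proposition 4** *There are disjoint paths $Q_1,\dots,Q_m$ in $\mathbb Z^2$, with $m\le2w+6$ and all stages and periods in $\{0,\dots,L+T\}$, that have the following properties. Here $p_j(k)$ denotes the period of $Q_j$ on stage $k$.*

1. *A node $u\in D$ on stage $k$ lies in $X$ if and only if an odd number of the paths that meet stage $k$ satisfy $p_j(k)\ge t(u)$.*
2. *If $i<j$, then $p_i(k)<p_j(k)$ on every common stage $k$.*
3. *If $u\notin D$ is a turn of $Q_j$, then $u-\eta$ lies on $Q_i$ for some $i<j$.*
4. *The paths have at most $10w$ turns in $D$ in total.*

*Proof* Take $\chi$ from Proposition 3. Call a point $u$ of stage at most $L+T$ a *border point* if $\chi(u)\ne\chi(u+\eta)$. Border points have stages and periods in the stated range. Join two border points if they have the same color and are the ends of an arc.

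The two predecessors of a point differ by $\eta$, so they cannot be border points of the same color. The same holds for its two successors. The border points therefore split into disjoint paths, each of one color. We call these paths *walls*.

Let $u$ be a border point such that neither $u$ nor $u+\eta$ is exceptional, and let $y$ be the point above $u$. The predecessors of $u$ are $y-\eta$ and $y$. Those of $u+\eta$ are $y$ and $y+\eta$. If $\chi(y)=\chi(u)$, then $\chi(y+\eta)=\chi(u+\eta)\ne\chi(y)$, so $y$ precedes $u$ on its wall. Otherwise $\chi(y-\eta)=\chi(u)\ne\chi(y)$, so $y-\eta$ precedes $u$ on its wall.

Thus each wall starts at $z$ or $z-\eta$ for an exceptional point $z$, and $m\le2w+6$. Statement 1 follows by counting color changes along a stage.

For statement 2, write $Q\prec Q'$ if $Q$ has a smaller period than $Q'$ on a common stage. This relation is acyclic, by a standard argument for disjoint monotone objects (compare [6]). In a shortest cycle, take a wall whose last stage is earliest. Both of its neighbors in the cycle meet that stage. They are therefore related directly, which contradicts minimality. Number the walls in a linear extension of $\prec$.

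For statement 3, repeatedly replace a turn $u\notin D$ by $u-\eta$ whenever $u-\eta$ lies on no wall. This preserves disjointness, endpoints and order. It changes the count in statement 1 only at the point $u$, which is not in $D$. The sum of all periods decreases, so the process ends, and then statements 1–3 hold. Each wall keeps its original color as a label.

For statement 4, divide the walls into three groups.

(a) *Walls that start at an exceptional point of $S$.* Cut each at its last turn in $D$, and discard those with no such turn. The resulting paths join interior nodes, so they lie in $G$ and form an anchored family. This group has at most $w$ turns in $D$.

(b) *Other walls that start at $z-\eta$, with $z\in S$ exceptional.* There are at most $w$ of them, and we may ignore those without turns. On each, shift by $\eta$ all points up to and including the tail of the first forward arc. The result is a path that starts at $z$ and keeps all turns except possibly the first.

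Wall colors alternate along each stage. Two walls of the same color therefore differ by at least two periods on every common stage, and they remain disjoint after the shift. Applying the argument of (a) to each color bounds the retained turns in $D$ by $2w$. At most $w$ turns were lost, so this group has at most $3w$ turns in $D$.

(c) *The remaining walls.* There are at most six. The turns of one wall form a diagonal chain, so this group has at most $6\lambda\le6w$ turns in $D$. □

*Proof (Proof of Theorem 1.)* We claim that the paths of Proposition 4 are determined by their *code*, which lists the two endpoints and the turns in $D$ of each $Q_j$.

Suppose that $Q_1,\dots,Q_{j-1}$ are known. Let $R_j$ consist of the pairs (stage, period) of the listed points of $Q_j$, together with the pairs $(k',p_i(k')+1)$ for all $i<j$ and all common stages $k'$ of $Q_i$ and $Q_j$. Then, on every stage $k$ of $Q_j$,

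$$
p_j(k)=\max_{(k',t')\in R_j}\big(t'-\max\{k'-k,0\}\big). \tag{3}
$$

Each pair in $R_j$ satisfies $t'\le p_j(k')$, and $p_j$ has increments $0$ and $1$. This gives "$\ge$" in (3).

For equality, note that by statement 3 the set $R_j$ contains every turn of $Q_j$, as well as both endpoints. A forward segment ends at one of these points, and a downward segment starts at one. The corresponding term of (3) equals $p_j(k)$ along the whole segment. A path with one point is given by its endpoints. This proves the claim.

A code consists of at most $4w+12$ endpoints and at most $10w$ nodes of $D$, each with a path index. There are thus $n^{O(w+1)}$ candidate codes, and we can list them after computing $w$ by Proposition 1. For each candidate, evaluate (3) and output the subset of $D$ given by the parity rule in statement 1. The resulting list contains $X\cap D$ for every tree side $X$.

The same procedure, applied to the reversed instance, gives a list containing every $X\cap S$. Observation 1 leaves $O(n^2)$ possibilities for the boundary terminals in $X$. Let $\mathcal F$ consist of all unions of one set from each of the three lists. □

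## 4 CFG with large width.

We now show that large width alone makes CFG hard. A *fixed charge* is a cost that equals $0$ at zero flow and a nonnegative constant at positive flow.

**Theorem 3** *There are absolute constants $c>0$ and $w_0$ such that the following hold for every placement $\Pi$ of width $w\ge w_0$.*

1. *In some instance that fits $\Pi$, the inflow into some node takes at least $2^{cw}$ values over all extreme flows.*
2. *Any algorithm that returns an optimal flow with probability at least $2/3$ on every instance fitting $\Pi$ makes at least $2^{cw/\log w}$ queries in the worst case. This holds even if all costs are nondecreasing and all but one are known fixed charges.*

The proof finds a knapsack problem inside the given placement, using the following subgraph.

**Definition 2** An *$r$-switch network* $H\subseteq G$ consists of:

- an out-tree $\mathcal X$ rooted at $v_{0,1}$ and a disjoint in-tree $\mathcal Y$ rooted at $v_{L,T}$;
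- the arc $e_0=(v_{0,T-1},v_{0,T})$, which must lead from $\mathcal X$ to $\mathcal Y$;
- distinct nodes $u_1,\dots,u_r\in D$ outside both trees, each entered by an arc $e_i$ from $\mathcal X$ and an arc $e_i'$ from $\mathcal Y$.

For each $i$ we require a node $s_i$ of $\mathcal Y$, lying in $S$ or in period $1$, whose path to the root of $\mathcal Y$ contains the tail of $e_i'$. The $s_i$ need not be distinct.

Given positive integers $a_1,\dots,a_r$ and $M$, put supply $M$ at $v_{0,1}$ and demand $M$ at $v_{L,T}$. For each $i$, add supply $a_i$ at $s_i$ and demand $a_i$ at $u_i$. These supplies fit $\Pi$. If a feasible flow is supported on $H$ and sends $x_i$ along $e_i$, then

$$
0\le x_i\le a_i\quad(1\le i\le r),\qquad x_0=M-\sum_{i=1}^r x_i\ge0, \tag{4}
$$

and $e_i'$ carries $a_i-x_i$.

Conversely, each solution of (4) gives such a flow. From $v_{0,1}$, send $x_i$ to $u_i$ through $e_i$, and send $x_0$ to $v_{L,T}$ through $e_0$. From $s_i$, send $a_i-x_i$ to $u_i$ and $x_i$ to $v_{L,T}$. If every $x_i$ with $i\ge1$ is $0$ or $a_i$, then the support is a forest and the flow is extreme.

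Each switch is a form of the standard replacement of a capacitated arc by a source and a sink [2]. The difficulty is to find many switches in a prescribed placement.

**Proposition 5** *After reversing or transposing as necessary, every placement of width $w\ge1$ contains an $r$-switch network with $r\ge w/208$.*

*Proof* *Step 1: marking.* After reversal we have an anchored family of score $w$. After transposition, at least $w/2$ of its scoring segments are forward. Mark their last nodes. Cut each path at its last marked node, and discard paths without marks.

If the family consisted of a single path, replace it by the path through its marked nodes constructed in Proposition 1, which starts in period $1$. Otherwise all paths start in $S$ and lie in the interior. In both cases, each marked node is entered by a forward arc and is either a turn or the last node of its path.

*Step 2: strips.* Let $Q$ be one of the paths, running from $s$ to $u$. Obtain $Q^-$ from $Q$ by replacing each marked node $y$ by $y-\eta$. No two marked nodes are consecutive, so $Q^-$ is a path. It starts at $s$ and contains the left neighbor of every marked node.

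Obtain $Q^+$ by deleting $u$ from $Q$ and shifting the rest by $\eta$. This path contains the upper neighbor of every marked node. The *strip* of $Q$ is the union of $Q^-$, $Q^+$ and the marked nodes of $Q$. Comparing periods on each stage shows that these three parts are disjoint and stay within one period of $Q$.

The strip lies in $G$ and occupies echelons $l(s)-1$ through $l(u)+1$. It avoids period $T$. It also avoids period $1$, except in the single-path case, where it meets period $1$ only in echelons $l(s)$ and below.

In each of its echelons, the strip occupies consecutive nodes. From left to right, these are nodes of $Q^-$, then at most one marked node, then nodes of $Q^+$. Indeed, if $Q$ occupies periods $t_1,\dots,t_2$ of an echelon, then only the node in period $t_2$ can be marked, and only when $t_1<t_2$. The path $Q^-$ can add only period $t_1-1$, and $Q^+$, if present, begins in period $t_2+1$. The part $Q^-$ is missing only from the top echelon of the strip. The part $Q^+$ is missing only from its two bottom echelons.

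*Step 3: selection.* Say that two paths *conflict* if their periods differ by at most two on a common stage. At most one path lies between them on that stage.

Among any $m$ of the paths there are at most $6m$ conflicts. To see this, sweep through the stages and maintain the ordered list of those of the $m$ paths that are present. An insertion creates at most four new pairs at distance at most two in the list, and a deletion creates at most two.

Every subgraph of the conflict graph therefore has a vertex of degree at most $12$, so the paths split into $13$ conflict-free classes. Keep a class with at least $w/26$ marked nodes. Its strips are disjoint.

Now color each echelon green or red, independently and with equal probability. Keep a strip if its top echelon is green and its two bottom echelons are red. These three echelons are distinct, so each strip survives with probability $1/8$. Fix a coloring for which at least $w/208$ marked nodes survive.

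*Step 4: connection.* From the first node of each surviving $Q^+$, move left until reaching a surviving strip or period $1$. The echelon is green, so by Step 2 a strip reached in this way is reached in its part $Q^+$. Call the traversed forward path a *green connector*.

From the last node of each surviving $Q^-$, move right until reaching a surviving strip or period $T$. The echelon is red, so a strip reached in this way is reached in its part $Q^-$. Call the traversed forward path a *red connector*. Connectors of different colors lie in different echelons, and connectors in one echelon fill different gaps between strips.

Let $\mathcal X$ consist of the paths $Q^+$, the green connectors, and period $1$ from $v_{0,1}$ down to the lowest green connector that reaches it. Extend $\mathcal X$ forward from its rightmost node in echelon $0$ to $v_{0,T-1}$. Let $\mathcal Y$ consist of the paths $Q^-$, the red connectors, and all of period $T$.

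These subgraphs are disjoint and avoid the surviving marked nodes. Every node of $\mathcal X$ other than $v_{0,1}$ has exactly one entering arc in $\mathcal X$. Every node of $\mathcal Y$ other than $v_{L,T}$ has exactly one leaving arc in $\mathcal Y$. Since $G$ is acyclic, they are an out-tree and an in-tree.

Finally, let the $u_i$ be the surviving marked nodes. Let $e_i$ enter $u_i$ from above, let $e_i'$ enter it from the left, and let $s_i$ be the first node of its path. □

For the query bound we need many tied solutions with different values of $x_0$. The idea of using a knapsack constraint to put many solutions in convex position goes back to Carstensen [3]. We use the following version.

**Proposition 6** *Let $q\ge2$ and $K=2^q$. There are $r=O(q\log q)$, a positive integer vector $\alpha\in\mathbb Z^r$, a positive integer $\beta$, and nonnegative integer vectors $g,h\in\mathbb Z^r$ such that:*

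1. *$g\cdot z<K$ for all $z\in\{0,1\}^r$;*
2. *if $z\in\{0,1\}^r$ and $\alpha\cdot z=\beta$, then $h\cdot z=(g\cdot z)^2$;*
3. *on these solutions, $g\cdot z$ takes every value in $\{0,\dots,K-1\}$.*

*Proof* Let $x=g\cdot z$ be a number written with $q$ binary variables, and let $y=h\cdot z$ be a number written with $2q$ further ones. We force $y=x^2$ by linear equations in auxiliary binary variables.

By Chebyshev's estimates, there are $O(q/\log q)$ primes, each of size $O(q)$, whose product exceeds $K^2$. For each such prime $p$, reduce the coefficients of $x$ and $y$ modulo $p$. This gives linear forms $x_p$ and $y_p$ with nonnegative values of size $O(q^2)$.

Use one equation to write $x_p$ in $O(\log q)$ new bits. For each pair $\xi,\xi'$ of these bits, add bits $\zeta,\zeta'$ and the equation $\xi+\xi'=2\zeta+\zeta'$, which forces $\zeta=\xi\xi'$. Now $x_p^2$ is a linear form. Add the equation $x_p^2+p\mu=y_p+p\mu'$, where $\mu$ and $\mu'$ are new numbers of $O(\log q)$ bits.

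For given $x$ and $y$, the system is solvable exactly when $y\equiv x^2$ modulo all the primes, that is, when $y=x^2$. It has $O(\log^2q)$ variables per prime and $O(q\log q)$ in total.

For each variable $\xi$, add a variable $\bar\xi$ and the equation $\xi+\bar\xi=1$. Use these equations to make all coefficients nonnegative. Finally, add all equations, weighted by successive powers of an integer larger than every value that either side of any equation can take. The result is an equivalent single equation $\alpha\cdot z=\beta$ with positive coefficients. □

*Proof (Proof of Theorem 3.)* For statement 1, take the network of Proposition 5, with $a_i=2^{i-1}$ and $M=2^r$. By (4), the extreme flows give $x_0$ at least $2^r$ values. The corner $v_{0,T}$ has both inflow and outflow $x_0$, so the conclusion is unaffected by reversal and transposition.

For statement 2, choose $q=\Omega(w/\log w)$ so that Proposition 6 needs at most $w/208$ variables. Drop surplus switches, leaving one for each of the $r$ variables. Set

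$$
a_i=K\alpha_i-g_i,\qquad M=K\beta,\qquad \gamma_i=h_i-2Kg_i-2K^2\alpha_i,\qquad F=1+\sum_i|\gamma_i|.
$$

Each $a_i$ is positive. Give $e_i$ the fixed charge $F+\gamma_i$, give $e_i'$ the fixed charge $F$, and give each arc outside $H$ the fixed charge $rF+1$. Arcs of the two trees are free. The cost $\varphi$ of $e_0$ interpolates $2Kx-x^2$ linearly between the integers of $[0,K]$, and equals $K^2$ for $x\ge K$.

Put $C=rF-2K^2\beta$. A flow that uses an arc outside $H$ costs more than $rF$. So does a flow on $H$ that uses both $e_i$ and $e_i'$ for some $i$, since it pays at least $(r+1)F-\sum_i|\gamma_i|$. Every other feasible flow has $x_i=a_iz_i$ for some $z\in\{0,1\}^r$, and

$$
x_0=K(\beta-\alpha\cdot z)+g\cdot z.
$$

Such a flow exists exactly when $\alpha\cdot z\le\beta$, and its cost is

$$
C+2K^2(\beta-\alpha\cdot z)+h\cdot z-2K\,g\cdot z+\varphi(x_0).
$$

This equals $C$ if $\alpha\cdot z=\beta$. It exceeds $C$ if $\alpha\cdot z<\beta$, because $g\cdot z<K$. Hence the optimal cost is $C$, and the values of $x_0$ in optimal flows are exactly $0,\dots,K-1$.

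For $1\le j\le K-1$, obtain $\varphi_j$ from $\varphi$ by lowering the value at $j$ by one and interpolating again. The two slopes next to $j$ both become $2K-2j$. So $\varphi_j$ is nonnegative, nondecreasing and concave, and it agrees with $\varphi$ outside $(j-1,j+1)$. With cost $\varphi_j$ on $e_0$, the optimal cost is $C-1$, and every optimal flow has $x_0=j$.

Suppose that an algorithm makes at most $N$ queries on each of these $K-1$ instances. Fix its random choices and run it with $\varphi$ for at most $N$ queries. For all but $2N$ values of $j$, the run with $\varphi_j$ is identical, and one output is optimal for at most one $j$. Averaging over the random choices gives $2N+1\ge\frac23(K-1)$. Thus $N=2^{\Omega(w/\log w)}$. □

*Remark 1* A switch network also encodes Subset Sum. Give $e_0$ and all $e_i,e_i'$ the fixed charge $1$, give arcs outside $H$ the fixed charge $r+1$, and leave the trees free. By (4), the optimal cost is at most $r$ if and only if some subset of $a_1,\dots,a_r$ sums to $M$. Related reductions, for placements chosen by the reduction, appear in [1].

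## 5 Classes of placements.

Call a class of placements *hereditary* if it is closed under two operations. The first removes a node from $S$ or $D$. The second deletes an echelon or period, other than the first or last, that contains no node of $S\cup D$, and closes the gap.

**Theorem 4** *For a hereditary class and the instances that fit its placements, the following are equivalent.*

1. *The width is bounded.*
2. *The number of values of the inflow into a node over all extreme flows is bounded by a polynomial in $n$.*
3. *CFG can be solved in time polynomial in $n$.*
4. *CFG can be solved with polynomially many queries and unlimited computation.*

*If these conditions fail, then even for explicit fixed charges CFG has no polynomial-time algorithm on the class, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof* By Theorem 2, condition 1 implies the others. Suppose that the width is unbounded. We show that, for every $r$, the class contains a placement with width at least $r$ and $O(r^4)$ nodes. Theorem 3 then excludes conditions 2–4. Remark 1 gives the last claim, with the placement and its switch network supplied as advice.

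By (2), $\lambda$ or $\kappa$ is unbounded. If $\lambda\ge r$, keep only $r$ nodes of a diagonal chain in $S$ or in $D$, and delete all empty interior echelons and periods. The result has $(r+2)^2$ nodes and width at least $r$.

If $\kappa\ge r$, take $r$ disjoint paths from $S$ to $D$, and keep only their endpoints in $S$ and $D$. Consider a band of more than $r$ consecutive empty interior echelons. The paths that meet it enter from above in periods $t_1<\dots<t_m$ and leave downward in periods $t_1'<\dots<t_m'$, where $m\le r$ and $t_j\le t_j'$.

Reroute path $j$ down to the $(m+1-j)$th echelon of the band, forward to period $t_j'$, and then down. The paths stay disjoint, because when path $j$ moves forward, the paths to its right have already moved and those to its left have not. All echelons of the band after the first $r$ can now be deleted.

Do this for each band, and then do the same for periods. The result has $O(r^2)$ echelons, $O(r^2)$ periods and $\kappa\ge r$. □

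Our last result settles the case in which terminals are restricted only by echelon, as in [1,7].

**Theorem 5** *Let $I^+,I^-\subseteq\{1,\dots,L-1\}$ and $\nu=\max\{|I^+|,|I^-|\}$. Consider the instances whose interior sources lie in the echelons of $I^+$ and whose interior sinks lie in the echelons of $I^-$.*

1. *If $l'<l$ for all $l\in I^+$ and $l'\in I^-$, then CFG can be solved in $n^{O(\nu+1)}$ time, with an absolute constant in the exponent.*
2. *Otherwise, for fixed $L$, $I^+$ and $I^-$, CFG is NP-hard with fixed charges, and it requires $2^{\Omega(T/\log T)}$ queries with oracle costs.*

*Proof* In the first case $\kappa=0$ and $\lambda\le\nu$. So $w\le2\nu$ by (2), and Theorem 2 applies.

In the second case, choose $l\in I^+$ and $l'\in I^-$ with $l\le l'$. For $1\le j\le(T-2)/2$, put $v_{l,2j}$ in $S$ and $v_{l',2j+1}$ in $D$, and join them by going down and then forward. These paths are disjoint, so $w=\Omega(T)$, and Theorem 3 gives the query bound.

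The proof of Proposition 5 turns these paths into $\Omega(T)$ switches in polynomial time. No randomness is needed, since all strips have the same top and bottom echelons. NP-hardness follows from Remark 1. □

## 6 Future work and open problems.

Theorems 2 and 3 determine the logarithm of the complexity of each placement of large width only up to logarithmic factors. This suffices for hereditary classes, but it does not classify arbitrary classes whose width grows slowly with $n$. Is the number of queries needed for a placement always polynomially related to $n$ times its largest number of inflow values? A first step would be to remove the factor $\log w$ from Theorem 3.

Our lower bounds use up to three boundary terminals, so they do not classify placements when the boundary is also restricted, as in the single-source problem. Finally, the walls of Section 3 rely on every arc pointing forward or downward. It remains to find the right notion of width when backlogging is allowed.
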